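# ERICA: An Instance-Optimal Evaluation and Selection Method for One-Bit Local Search on Noisy Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit methods such as LUCIE decide how often to evaluate each individual of a generation. We ask how many evaluations a whole run needs when these decisions are made as well as possible. We consider linear functions on $N$ bits with arbitrary nonzero weights, Gaussian noise of known variance, and success probability $2/3$. For algorithms that keep one parent and flip one random bit at a time, we determine the required budget up to an absolute constant factor, for every weight vector and every variance. It is an explicit sum of gap-entropy complexities of bandit problems. A simple (1+1) method, ERICA, attains it without knowing the weights. Other unbiased mutation operators can save at most a factor $O(\ln\ln N)$, and arbitrary populations with unbiased mutation at most $O(\ln N\ln\ln N)$. They save only a constant factor on BinVal, on functions with boundedly many distinct weights, and on the weights $i^\alpha$ for fixed $\alpha\ge0$, $\alpha\ne1/2$.

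## 1 INTRODUCTION

Under noise, an elitist evolutionary algorithm must divide its budget between trying new individuals and re-evaluating old ones. Lecarpentier, Templier, Rachelson and Wilson [15] treat each generation as a bandit problem. Their method, LUCIE, adapts the LUCB algorithm [13]. They bound the cost of one generation in terms of its fitness gaps, and they bound the number of generations on OneMax and LeadingOnes. This leaves open how the gaps determine the cost of a whole run, and which evaluation and selection method minimizes that cost.

We study these questions on linear functions. Without noise, mutation-based search needs $\Theta(N\ln N)$ evaluations on every linear function with nonzero weights [7, 16]. With noise, the plain (1+1) EA is known to be efficient when the noise is weak [5, 11]. For strong noise, polynomial bounds are known for non-elitist populations on OneMax [4] and for an ant colony algorithm on linear functions [10].

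The closest general upper bound comes from the resampling scheme of Akimoto, Astete-Morales and Teytaud [1]. For integer weights and Gaussian noise of variance $\sigma^2$, it gives $O(N\ln N\,(1+\sigma^2\ln N))$ evaluations. Fackeldey and Schütte [8] give a fitness-level bound in which each level is inflated by an inverse squared gap and a confidence logarithm. We know of no earlier matching upper and lower bounds for general weights.

We define a quantity $Q$ from the weights and the noise level, and prove three results.

- ERICA finds the optimum with a budget of $O(Q)$, knowing $\sigma$ but not the weights. This holds for sub-Gaussian noise and extends to strictly monotone functions.
- Under Gaussian noise, every single-parent algorithm with one-bit mutation needs $\Omega(Q)$ evaluations. This holds even if it knows the weights, uses any number of offspring, or is not elitist.
- Under Gaussian noise, every algorithm based on unbiased mutation needs $\Omega(Q/(\ln N\ln\ln N))$ evaluations, whatever its population. On several standard families it needs $\Omega(Q)$.

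For example, the optimal budget of mutation-based search on BinVal is $\Theta(N\ln N+\sigma^2)$. At $\sigma^2=N$, the resampling bound above is $O(N^2\ln^2N)$, whereas ERICA keeps the noise-free order $N\ln N$.

## 2 NOTATIONS

We write $X\lesssim Y$ when $X\le CY$ for an absolute constant $C$.

**Fitness and noise.** The linear function with weights $w_1,\dots,w_N>0$ is $f(x)=\sum_iw_ix_i$ on $\{0,1\}^N$. The algorithms below never see the bit strings, so this also covers nonzero weights of either sign. A function is *$w$-monotone* if changing bit $i$ from 0 to 1 always increases it by at least $w_i$. In both cases the optimum is $1^N$.

An evaluation of $x$ returns $f(x)+\xi$. We use two noise models, with $\sigma>0$.

**A1:** Given the past, $\mathbb E(e^{s\xi})\le e^{s^2\sigma^2/2}$ for all real $s$.

**A2:** The noise terms are independent $\mathcal N(0,\sigma^2)$ variables.

**Algorithms.** A *mutation-based* algorithm starts with a uniformly random individual. At each step it either evaluates an existing individual, or chooses an existing individual and a radius $r$ and creates an offspring by flipping a uniformly random set of $r$ bits. It finally returns one individual. Its choices may depend on all observed values and on internal randomness, but it does not see the strings. Every unary unbiased operator is a mixture of such flips [6], so this is the unary unbiased model of [16] with noisy evaluations.

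The algorithm has *budget* $T$ if it creates at most $T$ individuals and makes at most $T$ evaluations. It *succeeds* if it returns the optimum.

A *single-parent* algorithm creates offspring only from its current parent. It may evaluate the parent and these offspring in any order. It may *promote* an offspring to be the new parent, discarding all other individuals, and it returns its last parent. This covers the $(1+\lambda)$ and $(1,\lambda)$ schemes with any evaluation and selection method, including LUCIE. A *one-bit* algorithm always uses $r=1$.

**Complexities.** The hardness of bit $i$ is $h_i=1+\sigma^2/w_i^2$. For $k\ge0$, define the *class*
$$C_k\overset{\text{def}}{=}\{i:2^k\le h_i<2^{k+1}\},\qquad n_k\overset{\text{def}}{=}|C_k|,\qquad H_k\overset{\text{def}}{=}2^kn_k .$$
Empty classes are omitted from all sums. For a set $A$ of classes, let $H(A)=\sum_{k\in A}H_k$ and
$$G(A)\overset{\text{def}}{=}\sum_{k\in A}H_k\ln\frac{eH(A)}{H_k}=\min_q\sum_{k\in A}H_k\ln\frac e{q_k}.\tag{1}$$
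The minimum is over positive $q$ with $\sum_kq_k\le1$, and the equality is Gibbs' inequality. Up to constants, $G$ is the gap-entropy complexity introduced by Chen and Li [2] for a single best-arm identification problem; see also [3]. Finally, let $A_r=\{k:n_k\ge2^r\}$ and
$$Q\overset{\text{def}}{=}\sum_{r\ge0}G(A_r),\qquad U\overset{\text{def}}{=}\sum_kH_k\ln(en_k),\qquad L\overset{\text{def}}{=}\max_kH_k\ln(en_k).$$
Since $Q\ge\sum_kH_k(1+\lfloor\log_2n_k\rfloor)$, we have $L\le U\le2Q$.

## 3 METHOD AND RESULTS

ERICA (Elitist Racing with Increasing CAps) takes as input $N$, $\sigma$, a budget $T$ and $\delta\in(0,1/2]$. Set
$$\epsilon_k=2\sigma\,2^{-k/2},\qquad\lambda_k=\ln\frac{3\max(1,T/2^k)}{\delta}.$$
Start with a uniformly random parent $x$, and run rounds $J=0,1,2,\dots$. Round $J$ resets counters $S_0,\dots,S_J$ to zero and then performs $2N$ generations. Each generation creates $y$ by flipping one random bit of $x$ and runs the following test for the stages $k=0,\dots,J$ in order.

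1. Add $2^k$ to $S_k$, and set $\ell=\ln\big(16\,(2^J+\sum_jS_j)/S_k\big)$.
2. Evaluate $y$ and $x$ afresh $\lceil2^k\ell\rceil$ times each. Let $\hat\Delta$ be the mean for $y$ minus the mean for $x$.
3. If $\hat\Delta<-\epsilon_k$, discard $y$ and end the generation.
4. If $\hat\Delta>\epsilon_k\sqrt{\lambda_k}$, promote $y$ and end the generation.

An offspring still undecided after stage $J$ is discarded. As soon as the next test would exceed the budget, ERICA returns $x$.

Racing has been used for evolutionary selection before [12], and geometric stages are standard in best-arm identification [14]. The specific ingredient is step 1. A slightly better offspring must survive all the tests that remove clearly worse ones, so the error probabilities of these tests must have a small sum. Step 1 shares this sum among the stages in proportion to their use.

**Theorem 3.1.** *Assume A1. On any real-valued function, with probability at least $1-\delta$, every promotion made by ERICA strictly increases the true fitness. There is an absolute constant $C$ such that, on any $w$-monotone function, ERICA succeeds with probability at least $1-\delta$ whenever $T\ge C\delta^{-2}Q$.*

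In the next two theorems, the algorithm may be designed for the given $w$ and $\sigma$.

**Theorem 3.2.** *Assume A2 and let $f$ be linear. If a mutation-based algorithm with budget $T$ succeeds with probability at least $2/3$, then $T\gtrsim L$. If it is single-parent, then $T\gtrsim U$.*

**Theorem 3.3.** *Assume A2 and let $f$ be linear. If a single-parent one-bit algorithm with budget $T$ succeeds with probability at least $2/3$, then $T\gtrsim Q$.*

The optimal budget for single-parent one-bit search is therefore $\Theta(Q)$ on every linear function with nonzero weights. Section 7 compares $Q$, $U$ and $L$ and evaluates them on benchmarks.

## 4 PROOF OF THEOREM 3.1

**Claim:** Under A1, all of ERICA's promotions are improvements with probability at least $1-\delta$. If $f$ is $w$-monotone and $T\ge C\delta^{-2}Q$, it succeeds with probability at least $1-\delta$.

Write $\Delta=f(y)-f(x)$. By A1, a test at stage $k$ satisfies, given the past,
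$$\mathbb P\big(\pm(\hat\Delta-\Delta)\ge z\epsilon_k\big)\le e^{-\ell z^2}\qquad(z\ge0)\tag{2}$$
for each sign. Note that $\ell\ge\ln16$ always.

The *ideal run* is the run that ignores the budget and discards any non-improving offspring that ERICA would promote. We first prove two lemmas about it. Both assume that $f$ is $w$-monotone and $T\ge2Q$, so that $T\ge h_i$ for all $i$. Define
$$c_i=16h_i\ln\frac{3T}{\delta h_i},\qquad p_{i,J}=\min\{1,(2c_i/2^J)^2\},\qquad P_J=\sum_ip_{i,J}.$$

**Lemma 4.1.** *In the ideal run, bit $i$ is 0 at the start of round $J$ with probability at most $p_{i,J}$.*

*Proof.* Consider an offspring that corrects bit $i$ in a round $J$ with $2^J\ge c_i$. Let $S'_k$ be the counters at its creation, and $S'$ their sum. By (2), step 3 discards it with probability at most
$$\sum_{k\le J}\frac{S'_k+2^k}{16(2^J+S')}\le\frac18 .$$
The condition $2^J\ge c_i$ and the inequality $\sigma/\sqrt{h_i}\le w_i$ give $\epsilon_J(1+\sqrt{\lambda_J})\le w_i$. So if the offspring reaches stage $J$, it fails to be promoted with probability at most $1/16$. Overall, it is promoted with probability at least $3/4$.

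Each such round therefore leaves a zero at position $i$ uncorrected with conditional probability at most $(1-\frac3{4N})^{2N}\le1/4$. The first such round has $2^J<2c_i$, and the ideal run never turns a 1 into a 0. The bound follows. □

**Lemma 4.2.** *For every integer $r\ge0$, the expected number of evaluations in round $J$ of the ideal run is $\lesssim2^J(P_J+2^r)+G(A_r)$.*

*Proof.* Let $S_k$ be the counters at the end of the round, and $S$ their sum. The $j$-th test at stage $k$ uses at most $4\cdot2^k\ln\big(16(2^J+S)/(j2^k)\big)$ evaluations. Using $u!\ge(u/e)^u$, the round costs at most
$$4\sum_kS_k\ln\frac{16e(2^J+S)}{S_k}.$$
For any positive $q$ with $\sum_kq_k\le1$, the inequality $\ln z\le z-1$ gives $\sum_kS_k\ln\big((2^J+S)q_k/S_k\big)\le2^J$. The cost is therefore
$$\lesssim2^J+\sum_{k\le J}S_k\ln(e/q_k).\tag{3}$$

We now bound $\mathbb E(S_k)$. Each bit is flipped twice per round in expectation, so by Lemma 4.1 improving offspring contribute at most $2^{k+1}P_J$.

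Consider a worsening flip of a bit $i\in C_j$. At each stage $k\ge j+5$ we have $w_i\ge2\epsilon_k$, so the offspring passes that stage with probability at most $1/16$. Its expected contribution to $S_k$ is thus $\lesssim2^{j-|k-j|}$, for every $k$. Hence
$$\mathbb E(S_k)\lesssim2^kP_J+\sum_jH_j2^{-|k-j|}.$$
A class $j>J$ contributes $2^kn_j$ to the last sum. Its bits have $p_{i,J}=1$, so these classes together contribute at most $2^kP_J$. The classes $j\le J$ outside $A_r$ have $H_j<2^{r+j}$ and together contribute $\lesssim2^{r+k}(J-k+1)$. Therefore
$$\mathbb E(S_k)\lesssim2^k(J-k+1)(P_J+2^r)+\sum_{j\in A_r}H_j2^{-|k-j|}.\tag{4}$$

For $0\le k\le J$, choose
$$q_k=2^{k-J-2}+\frac16\sum_{j\in A_r}\frac{H_j}{H(A_r)}2^{-|k-j|}.$$
These numbers sum to at most 1. They satisfy $\ln(e/q_k)\lesssim J-k+1$, and also
$$\ln(e/q_k)\le\ln\frac{eH(A_r)}{H_j}+|k-j|+2\qquad(j\in A_r).$$
Insert (4) into (3), using the first estimate for the first term of (4) and the second estimate for its sum. Summing over $k$ proves the lemma. □

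*Proof of Theorem 3.1.* By (2), a test at stage $k$ that fits in the budget promotes a non-improving offspring with conditional probability at most $e^{-\lambda_k}=\delta2^k/(3T)$. The test uses at least $2^k$ evaluations. So the probability that such a promotion ever occurs is at most $\delta/3$, on any function.

Now let $f$ be $w$-monotone. Put $c=\sum_ic_i$, and let $J^*$ be the least integer with $2^{J^*}\ge c\sqrt{3/\delta}$. By Lemma 4.1, the ideal run is not at the optimum after round $J^*$ with probability at most $\sum_i(c_i/2^{J^*})^2\le\delta/3$.

Apply Lemma 4.2 with $r=\lfloor(J^*-J)/2\rfloor$ and sum over $J\le J^*$. We have
$$\sum_J2^JP_J\lesssim c,\qquad\sum_J2^{J+r}\lesssim2^{J^*},\qquad\sum_JG(A_r)\le2Q.$$
To bound $c$, write $H=H(A_0)\le Q$. Since $2^k=H_k/n_k$,
$$c\lesssim\sum_kH_k\Big(\ln n_k+\ln\frac H{H_k}+\ln\frac{3T}{\delta H}\Big)\lesssim Q\ln\frac{3T}{\delta Q}.$$
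Here we used that $z\ln(3T/(\delta z))$ increases on $(0,T]$.

The expected cost of rounds $0,\dots,J^*$ is thus $\lesssim\delta^{-1/2}Q\ln(3T/(\delta Q))$. This is at most $\delta T/3$ when $T\ge C\delta^{-2}Q$ and $C$ is large enough. By Markov's inequality, these rounds exceed the budget with probability at most $\delta/3$.

Outside these three failure events, ERICA follows the ideal run, reaches the optimum and keeps it. □

## 5 PROOF OF THEOREM 3.2

**Claim:** Under A2, success with probability $2/3$ on a linear function requires $T\gtrsim L$ for mutation-based algorithms and $T\gtrsim U$ for single-parent algorithms.

Lehre and Witt [16] track the least distance from any created individual to the optimum or its complement. That alone cannot capture the cost of noise, because an algorithm can create good individuals long before it recognizes them. It can also learn about an individual by evaluating only its descendants. We use the same distance, but we weight each individual by the number of evaluations made in its subtree. We then show that this weighted genealogy must branch often.

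We use four lemmas. Throughout, $\kappa=e^5$ and $\varphi(z)=\min(z,1)^2$. A *transcript* consists of the observed values and the algorithm's internal randomness. We repeatedly use the chain rule for relative entropy: if two laws of a transcript differ by shifts $d_t$ in the means of the evaluations, their relative entropy is $\mathbb E\sum_td_t^2/(2\sigma^2)$, with the expectation under the first law.

**Lemma 5.1.** *Consider two laws of a transcript under A2, up to a bounded stopping time. Suppose their means differ only on certain marked evaluations, by at most $2\sigma/\sqrt B$, where marks and means are determined by the past. Suppose the number $u$ of marked evaluations is at most $B$. Then $\mathbb E_1(u^2)\le\kappa\,\mathbb E_0(u^2)$.*

*Proof.* Interpolate the means linearly with a parameter $\theta\in[0,1]$. Differentiating the Gaussian likelihood gives
$$\frac{d}{d\theta}\mathbb E_\theta(u^2)=\mathbb E_\theta(u^2W),\qquad W=\sum_td_t\xi_t/\sigma^2 .$$
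The martingale $W$ has conditionally Gaussian increments, with total conditional variance $V\le4u/B$. The process $W^4-6W^2V+3V^2$ is also a martingale. Hence $\mathbb E_\theta W^4\le6\,\mathbb E_\theta(W^2V)$, and Cauchy–Schwarz gives $\mathbb E_\theta W^4\le36\,\mathbb E_\theta V^2$. By $u\le B$ and Hölder's inequality,
$$\mathbb E_\theta(u^2|W|)\le\sqrt B\,(\mathbb E_\theta u^2)^{3/4}(\mathbb E_\theta W^4)^{1/4}\le576^{1/4}\,\mathbb E_\theta u^2\le5\,\mathbb E_\theta u^2 .$$
Integrating over $\theta$ proves the lemma. □

For $x\in\{0,1\}^m$, the *level* of $x$ is the smaller of its numbers of zeros and ones. Put $\gamma=32\kappa$, $M=\lfloor m/(8\gamma)\rfloor$, $\eta=2^{-M/10}$, and
$$\psi(a)\overset{\text{def}}{=}\begin{cases}a!\,(\gamma/m)^a&\text{if }0\le a<M,\\0&\text{if }a\ge M.\end{cases}$$
We write $\psi(x)$ for the value of $\psi$ at the level of $x$. Note that $\psi(a+1)\le\psi(a)/8$.

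**Lemma 5.2.** *Let $m$ be large enough. Let $g\ge0$ satisfy $g(z)\le\kappa g(z')$ whenever $z$ and $z'$ differ in two bits. If $y$ is obtained from $x$ by a mutation of radius $r\in\{1,\dots,m-1\}$, then*
$$\mathbb E\big(g(y)\psi(y)\big)\le\big(\tfrac14\psi(x)+\eta\big)\,\mathbb E\,g(y).$$
*If $y$ is uniform among the strings of a given parity, then $\mathbb E(g(y)\psi(y))\le\eta\,\mathbb E\,g(y)$.*

*Proof.* We may assume $\mathbb E\,g(y)>0$. Tilt the law of $y$ by $g$. Let $x$ have $a$ zeros, and let $\pi_j$ be the tilted probability that exactly $j$ of them are flipped. In that case $y$ has $b=(a-j)+(r-j)$ zeros.

There are $\binom aj\binom{m-a}{r-j}$ such flip sets. Exchanging a flipped zero for an unflipped one changes $y$ in two bits, and defines a biregular graph between the flip sets for $j$ and for $j-1$. So, whenever both values are feasible,
$$\pi_j\le\kappa\,\frac{(a-j+1)(r-j+1)}{j\,(m-a-r+j)}\,\pi_{j-1}.\tag{5}$$

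*Level of $x$ below $M$.* Complementing $x$ or $y$ if needed, assume $a<M$ and $r\le m/2$. Then $y$ has at least $m-a-r\ge m/4\ge M$ ones, so $\psi(y)=0$ unless $b<M$. Iterating (5) gives
$$\pi_j\le\Big(\frac{4\kappa}m\Big)^j\frac{a!}{(a-j)!}\binom rj .$$
For $b<M$ we have $b!/(a-j)!\le M^{r-j}$, and therefore
$$\pi_j\frac{\psi(b)}{\psi(a)}\le\binom rj\Big(\frac{4\kappa}\gamma\Big)^j\Big(\frac{\gamma M}m\Big)^{r-j}\le\binom rj8^{-r}.$$
The sum over $j$ is at most $4^{-r}\le1/4$.

*Level of $x$ at least $M$.* If $b\le M/2$, then $j\ge a/2$ and $m-a-r+j\ge(m-a)/2$, so $j-1$ is feasible. The denominator in (5) is at least $Mm/8$, and the numerator is at most $(b/2+1)^2\le M^2/8$. Thus $b$ zeros are at most half as likely as $b+2$ zeros under the tilted law.

Each number $b\le M/4$ of zeros therefore has tilted probability at most $2^{-M/8}$. The same holds for ones. The tilted mean of $\psi$ is at most $M2^{-M/8}+8^{-M/4}\le\eta$.

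*Uniform $y$ of given parity.* For $b\le M/2$, the tilted probability of $b$ zeros is at most $\kappa\binom mb/\binom m{b+2}\le1/2$ times that of $b+2$ zeros. We conclude as in the previous case. □

The next lemma is the core of all our lower bounds.

**Lemma 5.3.** *There are absolute constants $m_0\ge2$ and $c_0>0$ with the following property. Assume A2 and let $f$ be linear. Let $D$ be a set of $m\ge m_0$ positions, and let $B\ge1$ be an integer with $w_i^2\le\sigma^2/B$ for all $i\in D$. If a mutation-based algorithm with budget $T\le Bm^4$ succeeds with probability at least $2/3$, then*
$$T\ge c_0Bm\ln m.$$
*If it is single-parent, then also*
$$\mathbb E(Z)\ge c_0m\ln m,\qquad Z\overset{\text{def}}{=}\sum_y\varphi(u_y/B).$$
*Here $y$ ranges over the offspring that differ from their parent on $D$ and are never promoted, and $u_y$ is the number of evaluations of $y$.*

*Proof.* *Restriction to $D$.* We simulate the algorithm on $\{0,1\}^D$. The simulator draws the initial bits outside $D$ and all flips outside $D$ itself. It then knows the number $r$ of flips inside $D$, which form a uniform $r$-set.

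Each individual is represented by a *node*. The node's string is either the individual's restriction to $D$ or its complement, and the simulator knows which. For $r\in\{0,m\}$, the offspring uses its parent's node. Otherwise a child node of radius $r$ is created. The map $Y\mapsto\sum_{i\in D}w_i-Y$ turns an evaluation of a string into an evaluation of its complement, so the simulation is exact.

Append $B$ evaluations of the returned node. There are now at most $T'=T+B\le2Bm^4$ evaluations, and the returned node has level 0 with probability at least $2/3$.

We draw all strings $x(v)$ in advance, on the countable tree in which every node has infinitely many children of each radius $1,\dots,m-1$. Creating a child means taking the next unused one.

*Reduction to bounded depth.* Choose an independent uniform residue modulo $m^{50}$. Call a non-root node a *cut* if its depth has this residue. We define new strings $x'(v)$, starting with $x'=x$ at the root.

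- At a cut, draw $x'(v)$ uniformly among the strings with the parity of $x(v)$. Match the positions where the two strings differ into *open pairs*, replacing any earlier pairs.
- At any other non-root node, take the flip set used for $x$, exchange the two positions of each open pair, and use the result for $x'$. If the flip set *splits* an open pair, meaning that it contains exactly one of its positions, then $x$ and $x'$ now agree on that pair, and we close it.

The exchanges preserve the uniform law of the flip sets. Remove the edges leading into cuts. Given the residue and the parity of the root, $x'$ is then a family of independent mutation trees. Each root is uniform on a parity class, and each downward path has at most $m^{50}$ nodes.

Let $\mathbb P$ and $\mathbb P'$ be the joint laws of this construction and the transcript when evaluations use $x$ and $x'$, respectively. We show that they are close.

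Call a node *stuck* if its depth is at least $m^{25}$ and some pair of positions is split by none of the last $m^{25}$ flip sets of $x$ leading to it. Each flip set splits a given pair with probability at least $2/m$. So a fixed node is stuck with probability at most $m^2e^{-2m^{24}}\le e^{-m^{24}}$.

Let $\mathbb P_0$ be the law under which evaluations return pure noise. Under $\mathbb P_0$, the same bound holds for any node $v$ chosen from the transcript. All fitness values on $D$ lie in $[0,m\sigma/\sqrt B]$, so $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le T'm^2/(2B)\le m^6$. Data processing gives
$$\mathbb P(v\text{ is stuck})\le\frac{m^6+\ln2}{m^{24}}\le2m^{-18}.$$
Under $\mathbb P$, the residue is independent of the transcript. So the last $m^{25}$ nodes on the path to $v$ contain a cut with probability at most $m^{-25}$. If they contain none and $v$ is not stuck, then $x(v)=x'(v)$. Hence $\mathbb P(x(v)\ne x'(v))\le3m^{-18}$.

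Applying this to each evaluated node gives $\mathrm{KL}(\mathbb P\|\mathbb P')\le3m^{-12}$. By Pinsker's inequality, the total variation distance is at most $2m^{-6}$. For large $m$, the returned node therefore has $x'$-level 0 with $\mathbb P'$-probability at least $0.6$. Since $Z\le T/B\le m^4$, we also have $|\mathbb E Z-\mathbb E'Z|\le1$.

From now on we work under $\mathbb P'$. Children and subtrees refer to the cut forest, and levels and $\psi(v)$ refer to $x'$.

*Weighting the genealogy.* Let $u_t(v)$ count the evaluations, among the first $t$, made in the subtree of $v$, including $v$ itself. Let $u(v)$ be its final value. Call $v$ *ripe* once $u_t(v)\ge B$. Define the *branching excess* of a node $p$ as
$$\beta(p)\overset{\text{def}}{=}\Big(\sum_{v\text{ child of }p}\varphi(u(v)/B)-1\Big)_+ ,$$
and let $\beta_a$ be the expected sum of $\beta(p)$ over the nodes of level $a$.

Fix an integer $0\le d\le\sqrt m$. Let $\tau$ be the first time a node of level at most $d$ is ripe, or the end of the run if this never happens. Put
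$$\varphi_v=\varphi(u_\tau(v)/B),\qquad X=\mathbb E'\sum_v\varphi_v\psi(v).$$
The depth bound gives $\sum_v\varphi_v\le m^{50}T'/B\le2m^{54}$, so $X$ is finite. The returned node is ripe at the end of the run, so $X\ge0.6\,\psi(d)$.

Fix a node $v$. Condition on the residue, the root parity, and all root strings and flip sets of the forest except the one that determines $x'(v)$. Let $g(z)$ be the expectation of $\varphi_v$ when $x'(v)$ is set to $z$. Changing two bits of $z$ changes two bits of each string in the subtree of $v$, and no other string.

Stop the run at $\tau$ or when $v$ becomes ripe, whichever comes first. Before $v$ is ripe, no node of its subtree is ripe. So this stopping time is a function of the transcript that does not depend on $z$. At that time, $\varphi_v$ is the squared number of evaluations in the subtree, divided by $B^2$. Lemma 5.1 thus shows that $g$ meets the hypothesis of Lemma 5.2.

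Applying Lemma 5.2 and summing over $v$ gives
$$X\le\frac14\,\mathbb E'\sum_p\psi(p)\sum_{v\text{ child of }p}\varphi_v+2m^{54}\eta.\tag{6}$$
If $u_\tau(p)\le B$, the inner sum is at most $\varphi_p$, because the children's counts add up to at most $u_\tau(p)$. Otherwise $p$ was ripe before time $\tau$. Its level then exceeds $d$, and the inner sum is at most $1+\beta(p)=\varphi_p+\beta(p)$. So (6) yields
$$3X\le\sum_{a>d}\psi(a)\beta_a+8m^{54}\eta .$$

We have $\psi(d)\ge m^{-\sqrt m}$, while $\eta$ is exponentially small in $m$. For large $m$, it follows that $\psi(d)\le\sum_{a>d}\psi(a)\beta_a$. Also $\psi(a)/\psi(d)\le\frac{\gamma(d+1)}m\,8^{-(a-d-1)}$ for $a>d$, so
$$\frac m{\gamma(d+1)}\le\sum_{a>d}8^{-(a-d-1)}\beta_a .$$
Summing over $0\le d\le\sqrt m$ gives
$$\mathbb E'\sum_p\beta(p)\gtrsim m\ln m.\tag{7}$$

*The cost of branching.* Let $\chi(v)=\min(u(v)/B,1)$, and let $o(p)$ be the number of evaluations of $p$ itself. Then
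$$\beta(p)\le\frac{o(p)}B+\sum_{v\text{ child of }p}\chi(v)-\chi(p).$$
Indeed, the right side is nonnegative by subadditivity of $\min(\cdot,1)$, and it is at least $\sum_v\varphi(u(v)/B)-1$. The sum over $p$ telescopes to give $\sum_p\beta(p)\le T/B+1$. With (7), this proves the first assertion.

For a single-parent algorithm, at most one child of each node is ever promoted, and the other children are leaves. Hence $\sum_p\beta(p)\le Z$. With (7) and $|\mathbb EZ-\mathbb E'Z|\le1$, this proves the second assertion. □

For $k\ge1$, put $B_k=2^{k-1}$, so that $w_i^2\le\sigma^2/B_k$ on $C_k$. Call such a class *large* if $n_k\ge m_0$ and $T\le B_kn_k^4$, and *small* otherwise. Lemma 5.3 applies to every large class. The last lemma handles class 0 and the small classes.

**Lemma 5.4.** *Under the hypotheses of Theorem 3.2, let $K=\lceil\log_2(4T)\rceil$. Then $N\ln(eN)\lesssim T$, every class has $k\le K$, and*
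$$\sum_{k\text{ small}}H_k\ln(en_k)\,(K-k+1)\lesssim T.$$

*Proof.* Lehre and Witt [16] prove that, on any noise-free function with a unique optimum, every unary unbiased algorithm needs $\Omega(N\ln N)$ queries in expectation to hit that optimum. Such an algorithm can simulate the noise and restart ours repeatedly. It then hits the optimum after at most $3T/2$ queries in expectation. This proves the first assertion.

Now fix $i$, and flip bit $i$ of the initial individual while keeping all flip sets. This preserves the law of the strings, and no individual is optimal both before and after the change. The two laws of the transcript have relative entropy at most $Tw_i^2/(2\sigma^2)$. Pinsker's inequality gives
$$\tfrac43\le1+\sqrt{Tw_i^2/(4\sigma^2)},$$
so $h_i\le1+9T/4\le4T$. This proves the second assertion.

A small class has $n_k\le m_02^{(K-k)/4}$. The last sum is therefore $\lesssim\sum_{s\ge0}2^{K-3s/4}(s+1)^2\lesssim T$. □

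*Proof of Theorem 3.2.* By Lemma 5.4, class 0 and the small classes contribute $\lesssim T$ to $U$. By Lemma 5.3, each large class has $H_k\ln(en_k)\lesssim T$. Hence $L\lesssim T$.

For a single-parent algorithm, let $Z_k$ be the variable of Lemma 5.3 for $D=C_k$ and $B=B_k$. For every $u\ge0$,
$$\sum_kB_k\,\varphi(u/B_k)\le\sum_{B_k\le u}B_k+\sum_{B_k>u}\frac{u^2}{B_k}\le4u.$$
So $\sum_kB_kZ_k\le4T$. Taking expectations and applying Lemma 5.3 to all large classes gives $U\lesssim T$. □

## 6 PROOF OF THEOREM 3.3

**Claim:** Under A2, a single-parent one-bit algorithm that succeeds with probability $2/3$ on a linear function has $T\gtrsim Q$.

Lemma 5.3 forces the algorithm to test many offspring from each large class. We show that it cannot end these tests cheaply in many classes at once. To do so, we compare each test with a test of a neutral offspring and count time windows. This device comes from lower bounds for sequential sign tests and best-arm identification [3, 9]. Here it is applied to offspring created throughout a run.

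For $\rho\ge0$, let $\Gamma_\rho$ be the set of large classes with $2^\rho\le\log_2n_k<2^{\rho+1}$.

**Lemma 6.1.** *Under the hypotheses of Theorem 3.3, $\sum_\rho2^\rho G(\Gamma_\rho)\lesssim T$.*

*Proof.* Number the potential offspring $y=1,\dots,T$, and draw their flipped positions in advance. For a given $y$, stop the run at the first promotion after its creation, or at the end if there is none. Let $u_y$ be the number of evaluations of $y$ until then, with $u_y=0$ if $y$ is never created.

Let $\mathbb P_{y,i}$ be the law of this stopped run when $y$ flips bit $i$. Let $\mathbb P_{y,*}$ be its law when $y$ is instead a copy of its parent. These laws differ only in the mean of the evaluations of $y$, by $w_i$. Define measures on the nonnegative integers by
$$\nu_k(E)=\frac1{Nn_k}\sum_y\sum_{i\in C_k}\mathbb P_{y,i}(u_y\in E),\qquad\nu_*(E)=\frac1N\sum_y\mathbb P_{y,*}(u_y\in E).$$
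For each large class, put $t_k=\int(u/B_k)\,d\nu_k(u)$. Since $\sum_yu_y\le T$,
$$\sum_{k\text{ large}}H_kt_k\le2T.\tag{8}$$

Fix $\rho$, and set $a=c_02^\rho\ln2$. For $k\in\Gamma_\rho$ and any set $E$, we have
$$\int\varphi(u/B_k)\,d\nu_k\ge a,\qquad\int\varphi(u/B_k)\,d\nu_*\le\kappa t_k,\qquad\nu_k(E)\ln\frac{\nu_k(E)}{e\,\nu_*(E)}\le\frac{t_k}2.\tag{9}$$
The first inequality follows from Lemma 5.3. The second follows from Lemma 5.1, stopping also at the $B_k$-th evaluation of $y$, together with $\varphi(z)\le z$. For the third, let $p$ and $p'$ be the probabilities of $u_y\in E$ under $\mathbb P_{y,i}$ and $\mathbb P_{y,*}$. Data processing gives $p\ln(p/(ep'))\le\mathbb E_{y,i}(u_y)/(2B_k)$, and we sum over $y$ and $i$ with the log-sum inequality.

Put $s_k=t_k/a$, which is at least 1 by (9). Fix $s\ge1$, and consider the classes $k\in\Gamma_\rho$ with $s_k\le s$. Give each of them the window
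$$I_k=[\,B_k/(4s),\ 4sB_k\,].$$
Outside $I_k$ we have $\varphi(u/B_k)\le u/(4sB_k)$. That region contributes at most $t_k/(4s)\le a/4$ to the first integral in (9), so $\nu_k(I_k)\ge a/2$. The third inequality in (9) then gives
$$\nu_*(I_k)\ge\tfrac a2\,e^{-1-s}.$$

Let $k'$ be the least of these classes. All their windows lie in $[B_{k'}/(4s),\infty)$. By the second inequality in (9), this half-line has $\nu_*$-mass at most $16\kappa s^3a$. Each integer lies in at most $5+2\log_2s$ windows. Consequently,
$$|\{k\in\Gamma_\rho:s_k\le s\}|\le32\kappa s^3e^{1+s}(5+2\log_2s)\lesssim e^{2s}.$$

Order $\Gamma_\rho$ by increasing $s_k$, and give its $j$-th class the weight $q_k=1/(j(j+1))$. The last display gives $j\lesssim e^{2s_k}$, so $\ln(e/q_k)\lesssim s_k$. By (1),
$$a\,G(\Gamma_\rho)\lesssim\sum_{k\in\Gamma_\rho}H_kt_k .$$
Summing over $\rho$ and using (8) proves the lemma. □

*Proof of Theorem 3.3.* For $r\ge0$, let $\rho_r=\lfloor\log_2\max(r,1)\rfloor$. The group $\Gamma_\rho$ meets $A_r$ only if $r<2^{\rho+1}$, and in that case $\rho\ge\rho_r$. We bound $G(A_r)$ by (1), with
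$$q_k=\begin{cases}1/4&\text{if }k=0,\\2^{k-K-3}&\text{if }k\text{ is small},\\2^{\rho_r-\rho-2}\,H_k/H(\Gamma_\rho)&\text{if }k\in\Gamma_\rho.\end{cases}$$
These weights sum to at most 1 over $A_r$.

Now sum over $r$. Class $k$ occurs in at most $1+\log_2n_k$ terms. So class 0 and the small classes contribute $\lesssim T$ in total, by Lemma 5.4. The group $\Gamma_\rho$ contributes at most
$$\sum_{r<2^{\rho+1}}\Big(G(\Gamma_\rho)+(\rho-\rho_r+2)H(\Gamma_\rho)\Big)\lesssim2^\rho G(\Gamma_\rho).$$
Lemma 6.1 now gives $Q\lesssim T$. □

## 7 ADDITIONAL RESULTS ON BENCHMARK FUNCTIONS

In this section, $N\ge3$, the noise follows A2, and the required success probability is $2/3$.

**Corollary 7.1.** *For all $w$ and $\sigma$, we have $Q\lesssim U\ln\ln N$ and $U\lesssim L\ln N$. So on every linear function with nonzero weights, ERICA's required budget is optimal up to a factor $O(\ln\ln N)$ among single-parent algorithms, and up to $O(\ln N\ln\ln N)$ among mutation-based algorithms.*

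*Proof.* Let $A$ be a nonempty set of classes with maximum $k^*$, and write $j=k^*-k$. Under the distribution $H_k/H(A)$, the mean of $2^j$ is at most $N$. The mean of $j$ is therefore at most $\log_2N$. Taking $q_k=1/((j+1)(j+2))$ in (1) and applying Jensen's inequality gives $G(A)\lesssim H(A)\ln\ln N$. Since $\sum_rH(A_r)\lesssim U$, the first bound follows.

For the second, take $A=A_0$. Each class with $j\le2\log_2N$ contributes at most $L$ to $U$. The others together contribute at most $2^{k^*}N^{-1}\ln(eN)\le L$. □

**Corollary 7.2.** *In the following cases, the optimal budget among all mutation-based algorithms has the stated order, and ERICA attains it. The constants may depend on $p$ or $\alpha$, but not on $N$ or $\sigma$.*

| Weights | Optimal budget |
|---|---|
| At most $p$ distinct values | $\Theta(L)$ |
| $w_i=i^\alpha$, with $0\le\alpha<1/2$ | $\Theta\big((N+\sigma^2N^{1-2\alpha})\ln N\big)$ |
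| $w_1=1$ and $w_i\ge i^\alpha$, with $\alpha>1/2$ (including BinVal, $w_i=2^{i-1}$) | $\Theta(N\ln N+\sigma^2)$ |

*Proof.* Fix at most $p$ integers, called *peaks*, and let $d(k)$ be the distance from $k$ to the nearest one. Taking $q_k=2^{-d(k)}/(3p)$ in (1) gives
$$Q=O_p\Big(\sum_kH_k\ln(en_k)\,(1+d(k))\Big).\tag{10}$$

In the first row, take all nonempty classes as peaks, so that $Q=O_p(L)$. This also covers $\alpha=0$.

For $\alpha>0$ and $k\ge1$, both remaining rows satisfy $n_k\le(\sigma^22^{1-k})^{1/(2\alpha)}$.

In the second row, take the class $k_0$ of bit $N$ as the peak. Then $n_k\le N2^{(k_0+2-k)/(2\alpha)}$, so $H_k$ is bounded by a multiple of $2^{k_0}N$ that decays geometrically in $k-k_0$. Now (10) gives the upper bound. The bits $i\ge N/2$ occupy at most two classes, so $L$ has the same order.

In the third row, take 0 and the class $k_1$ of bit 1 as peaks. For $k\ge1$, we have $n_k\le2^{(k_1+2-k)/(2\alpha)}$. So $H_k\ln(en_k)$ is bounded by a multiple of $2^{k_1}$ that decays geometrically in $k_1-k$, and (10) gives the upper bound. The lower bound is contained in Lemma 5.4. □

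The excluded exponent shows that the entropy term in $Q$ is needed. For $w_i=\sqrt i$ and $\sigma^2\ge N$, there are $\Theta(\ln N)$ classes with $H_k=\Theta(\sigma^2)$ and geometrically varying sizes. The optimal budget for single-parent one-bit search is then
$$\Theta(Q)=\Theta(\sigma^2\ln^2N\,\ln\ln N),$$
whereas $U=\Theta(\sigma^2\ln^2N)$ and $L=\Theta(\sigma^2\ln N)$. We do not know whether other mutation operators or larger populations actually do better on this function. The lower bounds do not apply to recombination or to estimation-of-distribution algorithms, and the dependence on $\delta$ in Theorem 3.1 has not been optimized.
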